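\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[margin=2.3cm]{geometry}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Sphere Packings and the Optimal Constant for Adaptive-Metric Outer Approximation in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive-metric outer approximation for convex vector optimization with $q=d+1$ objectives has Hausdorff error $E_k=O(k^{-2/d})$, and it has been asked whether a better rule for updating the metric can reduce the constant. We show that the answer is governed by sphere packings. First, for every $q$ and without smoothness assumptions, the Euclidean metric gives $\limsup k^{2/d}E_k\le2(\Delta_d\Omega/\pi_d)^{2/d}$. Here $\Delta_d$ is the sphere packing density of $\R^d$, $\pi_d$ is the volume of the unit ball, and $\Omega$ is the integral of the square root of the Gauss curvature of the approximated set. This is at most one eighth of the known constant. Second, our main result shows that for $q=2,3,9,25$ no metric rule of moderate conditioning does better in the worst case. Given $\kappa\ge1$, $0\le a<1$ and $\varepsilon>0$, we construct a problem and a finite set of initial weights on which every sequence of metrics with condition numbers at most $\kappa\max\{1,E_k^{-a}\}$ has an upper limit of at least $1-\varepsilon$ times the bound. The instance forces the cuts through ever finer copies of the integer, hexagonal, $\mathsf E_8$ or Leech lattice. Finally, for $q=4$ the Euclidean metric beats the packing bound by a fixed factor.
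\end{abstract}

\section{Introduction}

Outer approximation algorithms for a convex vector optimization problem enclose a compact slice $A\subset\R^q$ of its upper image in polytopes $A_0\supseteq A_1\supseteq\cdots$. The algorithm of Ararat, Ulus and Umer \cite{AUU} selects the vertex of $A_k$ farthest from $A$ and cuts it off at its nearest point in $A$. With the Euclidean norm, the Hausdorff error $E_k$ is $O(k^{-2/d})$, where $d=q-1$ throughout.

Alshahrani \cite{Als} lets the norm $\|z\|_{M_k}=\sqrt{z^\top M_kz}$ change at every iteration, while the error remains Euclidean. If $mI\preceq M_k\preceq m\theta^{-2}I$ for all $k$, then \cite[Theorem~14]{Als} gives
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}k^{2/d}E_k\le\theta^{-1}\bar\lambda(A),\qquad
\bar\lambda(A):=16R(A)\Bigl(\frac{q\pi_q}{\pi_{d}}\Bigr)^{2/d},
\end{equation}
where $R(A)$ is the circumradius and $\pi_d$ is the volume of the unit ball of $\R^d$. The exponent cannot be improved in general. The first open question of \cite{Als} is therefore how to reduce the constant, for example by choosing the regularization or the metric update from data. The experiments reported there show no gain from adaptation. This paper asks how small the constant can be made by any rule for choosing the metrics.

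The natural scale for the constant comes from best approximation. For a body of class $C^2$, the best polytope with $k$ facets has error asymptotic to $\frac12(\vartheta_d\Omega/\pi_d)^{2/d}k^{-2/d}$, where $\vartheta_d$ is the thinnest covering density and $\Omega$ is the integral of the square root of the Gauss curvature \cite{Sch81,Bor}. Greedy methods produce packings as well as coverings. For smooth, positively curved bodies, their asymptotic efficiency was estimated on this basis by Efremov and Kamenev \cite{EK}; see also \cite{Kam} for balls. The smooth case of our upper bound belongs to that line of work, and we claim no novelty for it. For the present algorithm, the exponent has also been established for $\ell_p$ norms with $1<p<\infty$ \cite{Alsp}. We know of no earlier lower bound that matches an upper bound in the constant and holds for all metric rules.

On a paraboloid, the algorithm resembles farthest-point insertion in $\R^d$. Pronzato and Zhigljavsky \cite{PZ} observed that farthest-point insertion in a cube reproduces lattices at smaller and smaller scales when $d=1,2,4$. Our lower bound uses the same phenomenon for the densest lattices in dimensions $1,2,4,8,24$. Two difficulties have to be overcome. In dimensions $8$ and $24$ most farthest points lead away from the lattice, so ties must be broken correctly at infinitely many scales. Moreover, the metric rule can itself influence both the ties and the positions of the cuts.

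Let $\Delta_d$ be the sphere packing density of $\R^d$, and put
\[
\lambda^*(A):=2\bigl(\Delta_d\,\Omega(A)/\pi_d\bigr)^{2/d}.
\]
The paper makes three contributions.
\begin{enumerate}
\item (Section~\ref{sec:upper}, Theorem~\ref{thm:upper}) For every $q\ge2$ and every slice, \eqref{eq:old} holds with $\lambda^*(A)$ in place of $\bar\lambda(A)$, and $\lambda^*(A)\le\frac18\Delta_d^{2/d}\bar\lambda(A)$.
\item (Section~\ref{sec:lower}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}) For $q\in\{2,3,9,25\}$, no metric rule with condition numbers at most $\kappa\max\{1,E_k^{-a}\}$, $a<1$, can guarantee $c\lambda^*(A)$ with $c<1$. The rule may know the problem and the whole future of the run. Thus the Euclidean metric is exactly minimax among these rules. The hard instance depends on $\kappa$, $a$ and $c$, and it includes a finite set of initial weights in addition to the coordinate weights. For $q=5$ we determine the constant to within $2.5\%$.
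\item (Section~\ref{sec:four}, Theorem~\ref{thm:four}) For $q=4$ the Euclidean metric guarantees $c\lambda^*(A)$ for an absolute constant $c<1$. So among the five dimensions in which $\Delta_d$ is known, the packing bound is sharp in all but $d=3$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:upper}--\ref{sec:four} prove the three results in this order, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, and $\kappa(M)$ for the condition number of $M\succ0$. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$.

As in \cite{Als}, $C\subset\R^q$ is a solid pointed polyhedral cone with dual cone $C^+$, $X$ is a compact convex set with nonempty interior, and $\Gamma:X\to\R^q$ is continuous and $C$-convex. The upper image is $P=\Gamma(X)+C$. Its slice is the convex body $A=P\cap S(\gamma)$, where $S(\gamma)=\{y:\bar w^\top y\le\gamma\}$, $\bar w\in\intr C^+$ and $\Gamma(X)\subset\intr S(\gamma)$. Let $\mathcal H(\omega,A)=\{y:\omega^\top y\ge\min_{y'\in A}\omega^\top y'\}$. An \emph{instance} consists of these data and finitely many nonzero \emph{initial weights} $\omega_i$ that generate $C^+$. They define $A_0=S(\gamma)\cap\bigcap_i\mathcal H(\omega_i,A)$.

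\begin{definition}[Runs]
At iteration $k$, a \emph{run} chooses $M_k\succ0$ and a vertex $v_k$ of $A_k$ farthest from $A$ in $\|\cdot\|_{M_k}$. With $y_k$ the $M_k$-nearest point of $A$ to $v_k$, it sets
\[
z_k=v_k-y_k,\qquad n_k=\frac{M_kz_k}{|M_kz_k|},\qquad A_{k+1}=A_k\cap\{y:\ip{n_k}{y-y_k}\le0\}.
\]
If $A_k=A$, no further cuts are made. The error $E_k$ is the Euclidean Hausdorff distance between $A_k$ and $A$. A run is \emph{Euclidean} if $M_k=I$ for all $k$. It is \emph{$(\kappa,a)$-admissible} if
\[
\kappa(M_k)\le\kappa\max\{1,E_k^{-a}\}\quad\text{whenever }E_k>0 .
\]
\end{definition}

Nothing else is assumed about how the metrics are chosen. The rule of \cite{Als} is $M_k=\varepsilon_0I+\frac1k\sum_{i<k}n_in_i^\top$. It is $(1+1/\varepsilon_0,0)$-admissible. Any variant whose regularization stays above a fixed multiple of $\min\{1,E_k^a\}$ is $(\kappa,a)$-admissible for some $\kappa$.

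\begin{lemma}[Cut depth and selection]\label{lem:basic}
Let $E_k>0$ and $g_k(u)=\max_{y\in A_k}\ip uy-\max_{y\in A}\ip uy$. Then:
\begin{enumerate}
\item $\ip{n_k}{z_k}\ge\kappa(M_k)^{-1/2}\max\{E_k,|z_k|\}$;
\item $n_k$ maximizes $g_k(u)/\|u\|_{M_k^{-1}}$ over $u\ne0$;
\item $g_k(u)\le E_k|u|$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\|z_k\|_{M_k}$. Every point of $A_k$ is within $M_k$-distance $s$ of $A$. Hence $s\ge\lambda_{\min}(M_k)^{1/2}\max\{E_k,|z_k|\}$, and $g_k(u)\le s\|u\|_{M_k^{-1}}$ for all $u$. On the other hand,
\[
g_k(n_k)\ge\ip{n_k}{z_k}=s\|n_k\|_{M_k^{-1}}\ge s\,\lambda_{\max}(M_k)^{-1/2}.
\]
This gives (i) and (ii). Part (iii) follows from $A_k\subseteq A+B(0,E_k)$.
\end{proof}

By Alexandrov's theorem, the Gauss curvature $K$ of a convex body exists at almost every boundary point. We define
\[
\Omega(A)=\int_{\bd A}K^{1/2}.
\]
Surface integrals and areas refer to $d$-dimensional Hausdorff measure. The integral of $K$ over a Borel set $G\subseteq\bd A$ is at most the area of the set $\nu(G)$ of unit normals at its points; see \cite{SchB,Hug} for these facts. By the Cauchy--Schwarz inequality,
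\begin{equation}\label{eq:CS}
\int_GK^{1/2}\le\bigl(\operatorname{area}G\cdot\operatorname{area}\nu(G)\bigr)^{1/2}.
\end{equation}

We use $\Delta_d$ in the following standard form. For a fixed ellipsoid $\mathcal E\subset\R^d$ and $T\to\infty$, a $1$-separated subset of $T\mathcal E$ has at most $(2^d\Delta_d/\pi_d+o(1))\vol(T\mathcal E)$ points.

\section{Packing Bound for Arbitrary Slices}\label{sec:upper}

Like the proofs in \cite{AUU,Als}, ours lifts the cuts to a parallel surface, an idea that goes back to Dudley \cite{Dud}. We then count the lifted points locally, in the geometry given by the curvature.

Let $\Sigma=\bd(A+B(0,1))$, a compact $C^1$ hypersurface. Write $b\in\Sigma$ as $b=y(b)+n(b)$, where $y(b)$ is the nearest point of $A$, and put
\[
D(b',b'')=\ip{n(b')}{y(b')-y(b'')}\ge0 .
\]
Dilating $A$ by a factor $c$ multiplies both $E_k$ and $\lambda^*(A)$ by $c$, so we may dilate freely.

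\begin{lemma}[Second-order structure]\label{lem:second}
After a suitable dilation of $A$, almost every $b\in\Sigma$ carries a matrix $Q_b\succeq0$ on the tangent space $T_b\Sigma$ such that, as $b',b''\to b$ in $\Sigma$,
\begin{equation}\label{eq:expand}
D(b',b'')=\tfrac12\ip{Q_b\xi}{\xi}+o\bigl(|b'-b|^2+|b''-b|^2\bigr),
\end{equation}
where $\xi$ is the projection of $b''-b'$ onto $T_b\Sigma$. Moreover, $\int_\Sigma\sqrt{\det Q_b}=\Omega(A)$.
\end{lemma}

\begin{proof}
The function $\phi=\frac12\dist(\cdot,A)^2$ is convex and has a $1$-Lipschitz gradient, which equals $n$ on $\Sigma$. By Rademacher's theorem and the coarea formula, $\nabla\phi$ is differentiable at almost every point of almost every parallel surface of $A$. Dilate so that $\Sigma$ is such a surface.

At a point $b$ of differentiability, the derivative $H$ is symmetric, $0\preceq H\preceq I$, and $Hn(b)=n(b)$. Let $H_b$ be its restriction to $T_b\Sigma$, and let $Q_b=H_b(I-H_b)$. Since $\phi$ is constant on $\Sigma$ and $|n|=1$,
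\[
D(b',b'')=\phi(b'')-\phi(b')-\ip{\nabla\phi(b')}{b''-b'}-\tfrac12|\nabla\phi(b'')-\nabla\phi(b')|^2 .
\]
Expanding $\phi$ and $\nabla\phi$ at $b$ gives \eqref{eq:expand}.

The Lipschitz map $y:\Sigma\to\bd A$ has Jacobian $\det(I-H_b)$, and almost every point of $\bd A$ has exactly one preimage. For almost every $b$ with nonzero Jacobian, the derivative of the normal with respect to $y$ is $H_b(I-H_b)^{-1}$, so $K(y(b))=\det H_b/\det(I-H_b)$. Where the Jacobian vanishes, so does $\det Q_b$. The area formula gives the last claim.
\end{proof}

\begin{theorem}[Packing bound]\label{thm:upper}
For every $q\ge2$, every instance, and every run with $\kappa(M_k)\le\theta^{-2}$ for all $k$,
\[
\limsup_{k\to\infty}k^{2/d}E_k\le\theta^{-1}\lambda^*(A)\le\tfrac18\Delta_d^{2/d}\,\theta^{-1}\bar\lambda(A).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:CS}, $\Omega(A)\le q\pi_qR(A)^{d/2}$, which is the second inequality. For the first, assume that $E_k>0$ for all $k$. Put $b_k=y_k+n_k\in\Sigma$ and $\epsilon=\epsilon_N=\theta E_N$.

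\emph{Step 1 (separation).} Let $i<k$. Since $v_k$ satisfies the $i$th cut,
\[
D(b_i,b_k)\ge\ip{n_i}{z_k}\ge\ip{n_k}{z_k}-|n_i-n_k|\,|z_k| .
\]
Lemma~\ref{lem:basic}(i) and $D\ge0$ give
\begin{equation}\label{eq:sep}
D(b_i,b_k)\ge\theta E_k\bigl(1-|n_i-n_k|/\theta\bigr).
\end{equation}
Now $\ip{n_i-n_k}{y_i-y_k}=D(b_i,b_k)+D(b_k,b_i)$. Hence $|b_i-b_k|\ge|n_i-n_k|$ and $|b_i-b_k|^2\ge4D(b_i,b_k)$. It follows that $b_0,\dots,b_N$ are pairwise at distance at least $\min\{\theta/2,\sqrt{2\epsilon}\}$. As $\Sigma$ is compact, $\epsilon_N\to0$.

\emph{Step 2 (localization).} For $T\ge1$, let $m_{N,T}(b)$ be the number of $k\le N$ with $|b_k-b|\le T\sqrt\epsilon$. Since $\Sigma$ is compact and $C^1$, for fixed $T$ and $N\to\infty$ we have
\[
\int_\Sigma m_{N,T}=(1+o(1))\,N\pi_dT^d\epsilon^{d/2}.
\]
By Step~1, $m_{N,T}/T^d$ is bounded for large $N$ by a constant depending only on $d$. Two applications of Fatou's lemma give
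\begin{equation}\label{eq:fatou}
\limsup_{N\to\infty}N\epsilon_N^{d/2}\le\int_\Sigma m(b),\qquad
m(b):=\limsup_{T\to\infty}\,\limsup_{N\to\infty}\frac{m_{N,T}(b)}{\pi_dT^d}.
\end{equation}

\emph{Step 3 (local count).} Fix $b$ at which \eqref{eq:expand} holds. The sets $\{(b_k-b)/\sqrt\epsilon:k\le N\}$ are uniformly separated for large $N$. Every subsequence therefore has a further subsequence that converges locally to a set $Y\subset T_b\Sigma$, and no two points merge in the limit. By \eqref{eq:expand} and \eqref{eq:sep}, distinct $\xi,\xi'\in Y$ satisfy $\frac12\ip{Q_b(\xi-\xi')}{\xi-\xi'}\ge1$.

Let $Q\succ Q_b$. Then $(Q/2)^{1/2}Y$ is $1$-separated, and $(Q/2)^{1/2}B(0,T)$ is an ellipsoid of volume $2^{-d/2}\pi_dT^d\sqrt{\det Q}$. Counting points in it and letting $Q\to Q_b$ gives
\begin{equation}\label{eq:local}
m(b)\le2^{d/2}\,\frac{\Delta_d}{\pi_d}\sqrt{\det Q_b}.
\end{equation}
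By \eqref{eq:fatou} and Lemma~\ref{lem:second}, $\limsup N\epsilon_N^{d/2}\le\lambda^*(A)^{d/2}$.
\end{proof}

\begin{remark}[The ball example]
In Example~1 of \cite{Als}, $\Omega=\pi/2$ for both $q=2$ and $q=3$. The curve $\lambda^*(A)k^{-2/d}$ reaches the tolerances used there at $k\approx351$ and $k\approx91$. The reported Euclidean runs take $254$ and $87$ evaluations.
\end{remark}

\section{Lower Bound for All Metric Rules}\label{sec:lower}

In this section $d\in\{1,2,4,8,24\}$. We perturb a paraboloid by small flat pieces placed along a nested sequence of lattices. The pieces are small enough to leave $\Omega$ almost unchanged. They are also large enough to force every admissible run, on most of the frontier, to cut exactly at the lattice points, one lattice after another.

\subsection{Self-Refining Lattices}

Let $L$ be $\mathbb Z$, $\mathsf A_2$, $\mathsf D_4$, $\mathsf E_8$ or the Leech lattice, scaled to minimal distance $1$, and let $\Delta(L)$ be its packing density. A \emph{deep hole} is a point whose distance from the lattice equals the covering radius. We use the following facts from \cite{CS,CPS}.

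The covering radius $\tau$ of $L$ is $1/2$ for $d=1$, $1/\sqrt3$ for $d=2$, and $1/\sqrt2$ for $d=4,8,24$. There is a linear similarity $\mathsf S$ of ratio $\tau$ with $L\subset\mathsf SL$. It is division by $2$, by $\sqrt{-3}$, and by $1+\mathrm i$ respectively, where $\mathrm i$ is an automorphism of $L$ with square $-I$. In the last case $\mathsf S^{-2}L=2L$. For $d=1,2,4$, every deep hole of $L$ lies in $\mathsf SL$.

For $d=8$ and $d=24$, the minimal vectors orthogonal to a given minimal vector form an antipodal spherical design in $\R^{d-1}$, of strength $5$ and $7$ respectively \cite[Section~8]{DGS}. This means that polynomials up to that degree have the same mean on these vectors as on the sphere.

Given $r_0>0$, put $L_j=r_0\mathsf S^jL$ and $r_j=r_0\tau^j$ for $j\ge-1$. The lattices increase with $j$. The number $r_j$ is both the minimal distance of $L_j$ and the covering radius of $L_{j-1}$. For $j\geq1$, call $w\in L_j\setminus L_{j-1}$ \emph{clean} if $\dist(w,L_{j-2})>r_j$.

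\begin{lemma}[Clean points are close to all other deep holes]\label{lem:clean}
Every deep hole $u\notin L_j$ of $L_{j-1}$ is at distance less than $r_j$ from a clean point.
\end{lemma}

\begin{proof}
Such holes exist only for $d=8,24$. Normalize so that $L_j=L$ and $L_{j-2}=2L$. Points of $L$ at distance less than $1$ from $u$ are not in $L_{j-1}$. Let $x\in L$ be nearest to $u$ and let $y=u-x$, so that $0<|y|^2\le\frac12$. If $x$ is clean, we are done. Otherwise, after a translation by a vector of $2L$, we have $|x|=1$.

Since $0,2x\in L_{j-1}$, we have $|y\pm x|\ge1$, that is, $2|\ip xy|\le|y|^2$. The projection $y'$ of $y$ onto $x^\perp$ thus satisfies $|y'|^2\ge|y|^2-\frac14|y|^4\ge\frac78|y|^2$.

On the unit sphere of $x^\perp$, the ratio of the means of $\ip{y'}m^{2l+2}$ and $\ip{y'}m^{2l}$ is $|y'|^2(2l+1)/(d-1+2l)$. Take $l=1$ for $d=8$ and $l=2$ for $d=24$. The design property yields a minimal vector $m\perp x$ with $\ip ym>0$ and
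\[
\ip ym^2\ge\tfrac5{27}\cdot\tfrac78|y|^2>\tfrac18|y|^2\ge\tfrac14|y|^4 .
\]
Hence $|u-(x+m)|^2=|y|^2-2\ip ym+1<1$.

It remains to see that $x+m$ is clean. It has squared length $2$. If $v\in x+m+2L$ had $|v|\le1$, then $x+m\pm v$ would be nonzero vectors of $2L$. The parallelogram law would give $8\le2(2+|v|^2)\le6$.
\end{proof}

A deep hole is interior to its Delaunay cell, the convex hull of its nearest lattice points. Otherwise a small displacement would increase its distance from all of them. By periodicity and self-similarity, there is $\delta\in(0,1)$, depending only on $d$, with the following properties for all $j\ge1$ and $r=r_j$.
\begin{enumerate}[label=(L\arabic*)]
\item A Delaunay cell of $L_{j-1}$ with circumcenter $u$ either has squared circumradius at most $(1-\delta)r^2$, or has circumradius $r$ and contains $B(u,\delta r)$. In the second case $u$ is a deep hole.
\item The squared distance between distinct points of $L_j$ is either $r^2$ or at least $(1+\delta)r^2$.
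\item If $u\notin L_j$ is a deep hole of $L_{j-1}$, then $\dist(u,L_j)\ge\delta r$, and some clean $w'$ has $|w'-u|^2\le(1-\delta)r^2$.
\end{enumerate}

\subsection{The Instance}

Fix $\kappa\ge1$, $a\in[0,1)$ and $0<\rho<1/\sqrt q$. We take $r_0$ sufficiently small in terms of $d,\kappa,a,\rho$. Every smallness condition below concerns positive powers of some $r_j\le r_0$, so it is uniform in $j$. Put
\[
\sigma=\frac{1-a}5,\qquad c_j=r_j^{2+4\sigma},\qquad\eta_j=r_j^{3\sigma},\qquad
\beta(x)=\sup_{j\ge0}\bigl(c_j-\dist(x,L_j)^2\bigr).
\]
Then $c_{j+1}\le c_j/2$ and $0\le\beta\le c_0$. The function $f(x)=\frac12(|x|^2+\beta(x))$ is a supremum of affine functions, so it is convex.

Let $e=(1,\dots,1)/\sqrt q$, let $J:\R^d\to e^\perp$ be a linear isometry, and let $\omega(p)=e+Jp$. The problem is
\[
C=\R^q_+,\qquad X=B(0,\rho)\subset\R^d,\qquad\Gamma(x)=f(x)e-Jx .
\]
Any valid $\bar w$ and $\gamma$ may be used. The initial weights are the coordinate vectors and the vectors $\omega(w)$ with $w\in L_0\cap X$.

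The simplex $\mathcal D=\{p:\omega(p)\ge0\}$ parametrizes the rays of $C^+$ and contains $X$ in its interior. For $p\in\mathcal D$ define the convex functions
\[
F(p)=-2\min_{y\in A}\omega(p)^\top y,\qquad F_k(p)=-2\min_{y\in A_k}\omega(p)^\top y,
\]
and let $G_k=F_k-F\ge0$. Since $\omega(p)^\top\Gamma(x)=f(x)-\ip px$,
\[
F(p)=|p|^2-\psi(p),\qquad\psi(p):=\min_{x\in X}\bigl(|x-p|^2+\beta(x)\bigr).
\]
Directly from the definitions,
\begin{equation}\label{eq:psi}
0\le\psi\le\beta\ \text{ on }X,\qquad\psi\ge c_j\ \text{ on }L_j .
\end{equation}

Call the $k$th cut \emph{interior} if $-n_k$ is a positive multiple of $\omega(p_k)$ for some $p_k\in\intr\mathcal D$. Let $\mathcal P_k$ consist of $L_0\cap X$ and the parameters $p_i$ of the interior cuts with $i<k$. Then $G_k=0$ on $\mathcal P_k$.

\begin{lemma}[The run in weight space]\label{lem:weights}
Every run has the following properties.
\begin{enumerate}
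\item $E_k\ge G_k(p)/(2\sqrt{1+\rho^2})$ for $p\in X$.
\item If the $k$th cut is interior, then $G_k(p)\le\bigl(1+\kappa(M_k)^{1/2}|p-p_k|\bigr)G_k(p_k)$ for $p\in\mathcal D$.
\item Let $w\in X$ and $s\ge0$. If $|p-w|^2-\psi(p)\ge s$ for all $p\in\mathcal P_k\cup\bd\mathcal D$, then $G_k(w)\ge s+\psi(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G_k(p)=2g_k(-\omega(p))$ and $|\omega(p)|^2=1+|p|^2$. So (i) follows from Lemma~\ref{lem:basic}(iii). Part (ii) follows from Lemma~\ref{lem:basic}(ii), because
\[
\|\omega(p)\|_{M_k^{-1}}\le\|\omega(p_k)\|_{M_k^{-1}}+\lambda_{\min}(M_k)^{-1/2}|p-p_k|,\qquad
\|\omega(p_k)\|_{M_k^{-1}}\ge\lambda_{\max}(M_k)^{-1/2}.
\]

For (iii), first consider a cut that is not interior, made at $y_i$. Its inner normal has the form $\omega-\lambda\bar w$. Here $\omega\in C^+$ is zero or an inner normal of $P$ at $y_i$, $\lambda\ge0$, and $\lambda>0$ only if $\bar w^\top y_i=\gamma$. If $\lambda=0$, then $\omega\in\bd C^+$. If $\lambda>0$, then $y_i=\Gamma(x)+c$ with $0\ne c\in C$ and $\omega^\top c=0$, so again $\omega\in\bd C^+$. In both cases the cut halfspace contains $\mathcal H(\omega,A)\cap S(\gamma)$.

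Hence $A_k$ contains every $y\in S(\gamma)$ with $-2\omega(p)^\top y\le F(p)$ for all $p\in\mathcal P_k\cup\bd\mathcal D$. The point
\[
y=\tfrac12(|w|^2-s)e-Jw=\Gamma(w)-\tfrac12(\beta(w)+s)e
\]
lies in $S(\gamma)$ and has $-2\omega(p)^\top y=|p|^2-|p-w|^2+s$. By hypothesis it lies in $A_k$. Thus $F_k(w)\ge|w|^2+s$.
\end{proof}

\subsection{Forcing the Cuts}

At scale $r_j$ we stay away from the boundary of $X$ and from the flat pieces that are too deep for that scale. Define
\begin{align*}
\mathcal B_j&=(\R^d\setminus X)\cup\bigcup_{i\ge0:\;c_i>\eta_jr_j^2}\bigl(L_i+B(0,\sqrt{c_i})\bigr),\\
U_j&=\{p:\dist(p,\mathcal B_i)>10(r_i+\dots+r_j)\text{ for }0\le i\le j\},\\
V_j&=\{w:B(w,5r_j)\subseteq U_{j-1}\setminus\mathcal B_j\}\qquad(j\ge1).
\end{align*}
Then $U_j\subseteq U_{j-1}\cap X$ and $U_j+B(0,5r_j)\subseteq V_j$.

Let $x\notin\mathcal B_j$. In the supremum defining $\beta(x)$, the terms with $c_i>\eta_jr_j^2$ are negative. This gives three estimates.
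\begin{enumerate}[label=(B\arabic*)]
\item $\beta(x)\le\eta_jr_j^2$.
\item If $l\ge-1$ and $\dist(x,L_l)^2\ge\eta_jr_j^2$, then $\beta(x)\le c_{l+1}$.
\item If $u\in L_j\setminus L_{j-1}$ and $|x-u|^2\le c_j/2$, then $\beta(x)=c_j-|x-u|^2$.
\end{enumerate}
In (B2), the terms with $i\le l$ are nonpositive. In (B3), the terms with $i<j$ are nonpositive, and those with $i>j$ are at most $c_j/2$.

\begin{lemma}[Gap at a missing lattice point]\label{lem:gap}
Let $j\ge1$ and $w\in L_j\cap V_j$, and suppose that $\mathcal P_k\cap B(w,2r_j)\subseteq L_j\setminus\{w\}$. Then $G_k(w)\ge(1-\eta_j)r_j^2$. If $w$ is clean, then $G_k(w)\ge r_j^2-c_{j-1}+c_j$.
\end{lemma}

\begin{proof}
Write $r=r_j$ and $\eta=\eta_j$. The function $\chi(p)=|p-w|^2-\psi(p)$ differs from $F$ by an affine function, so it is convex. It is nonpositive at $w$. By \eqref{eq:psi} and (B1), it is at least $(4-\eta)r^2$ on the sphere $|p-w|=2r$, and hence also outside that sphere. At points of $L_j\setminus\{w\}$ in $B(w,2r)$ it is at least $(1-\eta)r^2$. Lemma~\ref{lem:weights}(iii) gives the first claim.

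Now let $w$ be clean, and let $v\in L_j\setminus\{w\}$ lie in $B(w,2r)$. If $|v-w|>r$, then $\chi(v)\ge r^2$ by (L2) and (B1). If $|v-w|=r$, then $v\notin L_{j-2}$. So $\dist(v,L_{j-2})\ge r$, and (B2) gives $\chi(v)\ge r^2-c_{j-1}$. Apply Lemma~\ref{lem:weights}(iii) with $s=r^2-c_{j-1}$, and use $\psi(w)\ge c_j$.
\end{proof}

The next proposition is the core of the argument. It is local, so different parts of the frontier may be refined at different speeds.

\begin{proposition}[Lattice points come first]\label{prop:force}
In every $(\kappa,a)$-admissible run, the following holds for all $j\ge0$, all $w\in L_j\cap U_j$ and all $k$:
\begin{equation}\label{eq:force}
\text{if $\mathcal P_k$ meets $B(w,2r_j)\setminus L_j$, then $w\in\mathcal P_k$.}
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $j$. For $j=0$ we have $w\in\mathcal P_0$. Let $j\ge1$, $r=r_j$ and $\eta=\eta_j$. For $w\in L_{j-1}\cap U_j$, the claim follows from the induction hypothesis. We prove \eqref{eq:force} first for clean $w\in V_j$, and then for all $w\in(L_j\setminus L_{j-1})\cap U_j$. Steps 1--3 apply in both cases.

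Suppose that \eqref{eq:force} fails for $w$. It holds at index $0$, since $\mathcal P_0\subseteq L_j$. Let $k+1$ be the first index at which it fails. Then the $k$th cut is interior, its parameter $p=p_k$ lies in $B(w,2r)\setminus L_j$, and Lemma~\ref{lem:gap} applies to $w$ at time $k$.

\emph{Step 1 (the metric has little influence).} Lemmas~\ref{lem:gap} and~\ref{lem:weights}(i) give $E_k\ge r^2/4$. By admissibility, $\kappa(M_k)^{1/2}\le2\sqrt\kappa\,r^{5\sigma-1}$. Lemma~\ref{lem:weights}(ii) becomes
\begin{equation}\label{eq:select}
G_k(x)\le\bigl(1+2\sqrt\kappa\,r^{5\sigma-1}|x-p|\bigr)G_k(p)\qquad(x\in\mathcal D).
\end{equation}
Taking $x=w$ gives
\begin{equation}\label{eq:deep}
G_k(p)\ge(1-4\sqrt\kappa\,r^{5\sigma})\,G_k(w)\ge(1-2\eta)r^2 .
\end{equation}

\emph{Step 2 ($p$ is near a deep hole).} Let $\Pi$ be a Delaunay cell of $L_{j-1}$ containing $p$, with circumcenter $u$ and circumradius $\varrho\le r$. Its vertices are within $2r$ of $p$, so they lie in $U_{j-1}$. As $p\notin L_{j-1}$, the induction hypothesis at time $k+1$ puts them in $\mathcal P_{k+1}$, and hence in $\mathcal P_k$.

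The function $\ell(x)=|x|^2-|x-u|^2+\varrho^2-c_{j-1}$ is affine. By \eqref{eq:psi}, $F_k=F\le\ell$ at the vertices of $\Pi$. So the convex function $\Phi=F_k-\ell$ is nonpositive on $\Pi$. By definition,
\begin{equation}\label{eq:G}
G_k(x)=\Phi(x)+\varrho^2-c_{j-1}-|x-u|^2+\psi(x)\qquad(x\in\mathcal D).
\end{equation}
At $x=p$, this identity and (B1) give $G_k(p)\le2r^2$. Together with \eqref{eq:deep} they also give
\[
(r^2-\varrho^2)+|p-u|^2+|\Phi(p)|\le3\eta r^2 .
\]
By (L1), $\varrho=r$, the point $u$ is a deep hole, and $B(p,\delta r/2)\subseteq\Pi$.

For $x\ne p$, extend the segment from $x$ to $p$ by the length $\delta r/2$. At the new endpoint $\Phi\le0$, so convexity yields
\begin{equation}\label{eq:lip}
\Phi(x)\ge\Bigl(1+\frac{2|x-p|}{\delta r}\Bigr)\Phi(p)\ge\Phi(p)-\frac{6\eta r}{\delta}|x-p|\qquad(x\in\mathcal D).
\end{equation}

\emph{Step 3 (the hole is not in $L_j$).} Suppose that $u\in L_j$. Then $t=|p-u|>0$. Let $s=\sqrt{c_j/2}$, and use the point $u+s(p-u)/t$ in the minimum defining $\psi(p)$. By (B3),
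\[
\psi(p)\le(t-s)^2+c_j-s^2=t^2-2ts+c_j .
\]
Since $\psi(u)\ge c_j$, \eqref{eq:G} and \eqref{eq:lip} give
\[
G_k(u)-G_k(p)\ge t\bigl(\sqrt2\,r^{1+2\sigma}-6\delta^{-1}r^{1+3\sigma}\bigr).
\]
By \eqref{eq:select}, the left side is at most $4\sqrt\kappa\,r^{1+5\sigma}t$. This is impossible for small $r_0$. Hence $u\notin L_j$.

\emph{Step 4 (clean points).} Let $w\in V_j$ be clean. By (L3) and Step~2, $\dist(p,L_j)\ge\delta r/2$. So (B2) gives $\psi(p)\le c_{j+1}$, and \eqref{eq:G} gives
\[
G_k(p)\le r^2-c_{j-1}+c_{j+1}.
\]
The first inequality in \eqref{eq:deep} and Lemma~\ref{lem:gap} give
\[
G_k(p)\ge r^2-c_{j-1}+c_j-4\sqrt\kappa\,r^{2+5\sigma}.
\]
These bounds are incompatible, because $c_j-c_{j+1}\ge\frac12r^{2+4\sigma}$. Thus \eqref{eq:force} holds for all clean points of $V_j$.

\emph{Step 5 (the remaining points).} Let $w\in U_j$, and take a clean $w'$ for the hole $u$ as in (L3). Then $|w'-p|\le2r$, so $w'\in B(w,4r)\subseteq V_j$. Step~4 shows that $w'\in\mathcal P_{k+1}$. Since $w'\ne p$, we get $w'\in\mathcal P_k$ and $G_k(w')=0$. Now \eqref{eq:G} gives $\Phi(w')\le-\delta r^2+c_{j-1}$, whereas \eqref{eq:lip} gives $\Phi(w')\ge-(3+12/\delta)\eta r^2$. For small $r_0$ this is a contradiction.
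\end{proof}

\subsection{The Optimal Constant}

\begin{theorem}[Lower bound for all admissible runs]\label{thm:lower}
Let $q\in\{2,3,5,9,25\}$, $\kappa\ge1$, $a\in[0,1)$ and $\varepsilon\in(0,1)$. There are an instance with $C=\R^q_+$ and $\Omega(A)>0$, and an infinite set $\mathcal K$ of iterations, such that every $(\kappa,a)$-admissible run satisfies
\[
E_k\ge(1-\varepsilon)\cdot2\Bigl(\frac{\Delta(L)\,\Omega(A)}{\pi_d}\Bigr)^{2/d}k^{-2/d}\qquad\text{for all }k\in\mathcal K .
\]
\end{theorem}

\begin{proof}
We use the instance above, choosing first $\rho$ and then $r_0$ small.

\emph{Step 1 (most of $X$ is forced).} Let $U=\{p:\dist(p,\mathcal B_i)>36r_i\text{ for all }i\ge0\}$. Since $1+10/(1-\tau)<36$, every point of $L_j$ nearest to a point of $U$ lies in $U_j$. So the Voronoi cells of the points of $L_j\cap U_j$ cover $U$. Each cell has volume $\pi_d(r_j/2)^d/\Delta(L)$, and hence
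\begin{equation}\label{eq:count}
\#(L_j\cap U_j)\ge\frac{2^d\Delta(L)\vol U}{\pi_d\,r_j^d}.
\end{equation}

A point of $X\setminus U$ is either within $36r_0$ of $\bd X$, or within $\sqrt{c_l}+36r_i$ of $L_l$ for some $i,l$ with $c_l>\eta_ir_i^2$. Put $\sigma'=\sigma/(2+3\sigma)$. In the second case, $r_i$ and $\sqrt{c_l}$ are both at most $r_l^{1+\sigma'}$. The part of $X$ within $37r_l^{1+\sigma'}$ of $L_l$ has volume $O(r_l^{d\sigma'})$. Summing the geometric series over $l$ shows that $\vol U\to\pi_d\rho^d$ as $r_0\to0$.

\emph{Step 2 (the error).} For large $j$, put $k_j=\#(L_j\cap U_j)-\#\mathcal P_0-1$. This index does not depend on the run. Each iteration adds at most one point to $\mathcal P_k$, so some $w\in L_j\cap U_j$ is missing from $\mathcal P_{k_j}$. By Proposition~\ref{prop:force}, Lemma~\ref{lem:gap} applies to $w$. Lemma~\ref{lem:weights}(i) gives
\[
E_{k_j}\ge\frac{(1-\eta_j)r_j^2}{2\sqrt{1+\rho^2}}.
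\]
With \eqref{eq:count}, this yields, uniformly over admissible runs,
\begin{equation}\label{eq:lowerU}
k_j^{2/d}E_{k_j}\ge\frac{2-o(1)}{\sqrt{1+\rho^2}}\Bigl(\frac{\Delta(L)\vol U}{\pi_d}\Bigr)^{2/d}\qquad(j\to\infty).
\end{equation}
Euclidean runs are admissible, so Theorem~\ref{thm:upper} shows that $\Omega(A)>0$.

\emph{Step 3 (the curvature integral).} A boundary point of $A$ outside $\Gamma(X)$ either lies in $\bd S(\gamma)$, or has the form $\Gamma(x)+c$ with $0\ne c\in C$ and lies in the relative interior of a segment in $A$. So $K=0$ almost everywhere outside $\Gamma(\intr X)$.

An inner normal of $A$ at $\Gamma(x)$, $x\in\intr X$, is a multiple of $\omega(p)$ with $p\in\partial f(x)$. Then $x$ minimizes $|\cdot-p|^2+\beta$ on $\R^d$, so $|p-x|^2\le c_0$ and $|p|\le\rho+r_0$. The map $p\mapsto\omega(p)/|\omega(p)|$ is $1$-Lipschitz. Thus these normals cover an area of at most $\pi_d(\rho+r_0)^d$. The graph $\Gamma(X)$ has area at most $\pi_d\rho^d\sqrt{1+(\rho+r_0)^2}$. By \eqref{eq:CS},
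\[
\Omega(A)\le\pi_d(\rho+r_0)^d\bigl(1+(\rho+r_0)^2\bigr)^{1/4}.
\]
Compare this with \eqref{eq:lowerU} and Step~1. For small $\rho$ and then small $r_0$, the theorem holds with $\mathcal K$ a tail of the sequence $(k_j)$.
\end{proof}

We have $\Delta(L)=\Delta_d$ for $d=1,2$ classically, for $d=8$ by Viazovska \cite{Via}, and for $d=24$ by Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV}. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore meet.

\begin{corollary}[The Euclidean metric is minimax]\label{cor:minimax}
Let $q\in\{2,3,9,25\}$, $\kappa\ge1$ and $a\in[0,1)$. Then
\[
\sup_{\substack{\text{instances}\\ \Omega(A)>0}}\ \inf_{\substack{(\kappa,a)\text{-admissible}\\ \text{runs}}}\ \limsup_{k\to\infty}\frac{k^{2/d}E_k}{\lambda^*(A)}=1,
\]
and the upper limit is at most $1$ for every Euclidean run. The optimal constants are as follows.
\begin{center}
\begin{tabular}{lcccc}
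\toprule
Objectives $q$ & $2$ & $3$ & $9$ & $25$\\
\midrule
Lattice & $\mathbb Z$ & $\mathsf A_2$ & $\mathsf E_8$ & Leech\\
$\lambda^*(A)$ & $\Omega^2/2$ & $\Omega/\sqrt3$ & $\Omega^{1/4}$ & $2\,\Omega^{1/12}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

For $q=5$, the same supremum lies between $(\Delta(\mathsf D_4)/\Delta_4)^{1/2}$ and $1$. The first number exceeds $0.975$, because $\Delta(\mathsf D_4)/\pi_4=1/8$ and $\Delta_4/\pi_4\le0.13126$ \cite{CE}. It equals $1$ if $\mathsf D_4$ is a densest packing, as is conjectured.

\begin{remark}[Randomized rules]
The instance and the set $\mathcal K$ are fixed before the run. Theorem~\ref{thm:lower} therefore holds for every outcome of a randomized admissible rule, and for every way of breaking ties between vertices.
\end{remark}

\section{The Case of Four Objectives}\label{sec:four}

The only other dimension in which $\Delta_d$ is known is $d=3$. Here the packing bound is not sharp, because the densest packings cannot be reached by farthest-point insertion.

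We use two results of Hales, scaled to minimal distance $1$. A $1$-separated set $Z\subset\R^3$ is \emph{saturated} if no point can be added to it.
\begin{enumerate}[label=(H\arabic*)]
\item \cite[Theorems~1.5--1.7]{H05} Each point $v$ of a saturated $Z$ has an excess $\mathrm{ex}(v)\ge0$, a translation-invariant Borel function of the configuration near $v$, such that
\[
\sum_{v\in Z\cap B(0,R)}\bigl(2^{-1/2}+\mathrm{ex}(v)\bigr)\le\vol B(0,R)+O(R^2).
\]
If $\mathrm{ex}(v)=0$, then $v$ has the twelve neighbors of the face-centered cubic or hexagonal close packing. The value $2^{-1/2}$ is the volume per point at density $\Delta_3$.
\item \cite[Section~1.3]{H12} If every point has one of these two neighborhoods, then $Z$ is a close-packed stack of hexagonal layers. Space is then tiled by regular tetrahedra and octahedra of edge $1$ with vertices in $Z$, and each point belongs to eight tetrahedra and six octahedra.
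\end{enumerate}

Put $t=1.05$. Let $\mathcal Z$ be the set of pairs $(Z,W)$ with $W\subseteq Z\subset\R^3$, where $Z$ is $1$-separated, $W$ is $t$-separated, and $\dist(x,W)\le t$ for all $x\in\R^3$.

\begin{lemma}[Close packings have no coarser stage]\label{lem:kepler}
There is $\Delta'<\Delta_3$ such that, for every ellipsoid $\mathcal E$,
\[
\sup_{(Z,W)\in\mathcal Z}\#(Z\cap T\mathcal E)\le\bigl(8\Delta'/\pi_3+o(1)\bigr)\vol(T\mathcal E)\qquad(T\to\infty).
\]
\end{lemma}

\begin{proof}
The space $\mathcal Z$ is compact under local convergence and invariant under translation. Let $\Delta'$ be the largest mean packing density of $Z$ over translation-invariant probability measures on $\mathcal Z$. It is attained by an ergodic measure. Averaging the translates of a maximizing pair over $T\mathcal E$ and passing to a weak limit proves the displayed bound.

Suppose that $\Delta'=\Delta_3$. Then $Z$ is almost surely saturated. Otherwise vacancies would occur with positive frequency, and filling them would give a density above $\Delta_3$. By (H1) and the ergodic theorem, the mean excess is zero. So almost surely every excess vanishes, and (H2) applies.

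Every octahedron has at least two vertices in $W$. To see this, scale by $\sqrt2$ and let its vertices be $\pm e_1,\pm e_2,\pm e_3$. Suppose that no vertex other than $e_3$ is in $W$. Any $z\in Z$ that is not a vertex satisfies $|z|^2\ge1+2\|z\|_\infty$, which implies $\|z\|_\infty\ge1$. Therefore
\[
|z+e_3/2|^2\ge1+\|z\|_\infty+\tfrac14\ge\tfrac94 .
\]
Also $|e_3+e_3/2|=\frac32$. So $\dist(-e_3/2,W)\ge\frac32>\sqrt2\,t$, a contradiction.

Every tetrahedron has at most one vertex in $W$, since $t>1$. There are two tetrahedra and one octahedron per point of $Z$. If $\varphi$ is the proportion of $Z$ that lies in $W$, counting incidences gives $8\varphi\le2$ and $6\varphi\ge2$. This is impossible.
\end{proof}

\begin{theorem}[Strict improvement for $q=4$]\label{thm:four}
There is an absolute constant $c<1$ such that every Euclidean run on every instance with $q=4$ satisfies $\limsup_{k\to\infty}k^{2/3}E_k\le c\,\lambda^*(A)$.
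\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:upper} with $\theta=1$ and $\epsilon=E_N$. It suffices to prove \eqref{eq:local} with $\Delta'$ in place of $\Delta_3$ for almost every $b$. Then $c=(\Delta'/\Delta_3)^{2/3}$ works. We may assume that $Q_b\succ0$, since otherwise $m(b)=0$.

\emph{Step 1 (nondegeneracy).} The point $b$ is the only zero of $D(\cdot,b)$ on $\Sigma$. Indeed, if $D(b',b)=0$, then $n(b')$ is a normal of $A$ at both $y(b)$ and $y(b')$. Turn the normal at $y(b)$ from $n(b)$ to $n(b')$, and then move the base point along the segment to $y(b')$. This gives a path of zeros from $b$ to $b'$. By \eqref{eq:expand}, $b$ is an isolated zero, so $b'=b$.

Consequently, each facet of $A_0$ contains $y(b)$ for at most one $b$ with $Q_b\succ0$. Discarding finitely many points, we assume that $y(b)\in\intr A_0$.

\emph{Step 2 (the coarser stage).} Let $N'\le N$ be the first index with $E_{N'}\le t^2\epsilon$. Consider the images of $\{b_k:k\le N\}$ and $\{b_k:k<N'\}$ under $b'\mapsto(b'-b)/\sqrt\epsilon$. Take local limits along a common subsequence, apply $(Q_b/2)^{1/2}$, and call the results $Z$ and $W$. By \eqref{eq:expand} and \eqref{eq:sep}, $Z$ is $1$-separated and $W$ is $t$-separated.

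Let $\xi\in T_b\Sigma$ and $s>t^2$. Choose $b'=b'_N\in\Sigma$ with $(b'-b)/\sqrt\epsilon\to\xi$. The point $y(b')+s\epsilon\,n(b')$ is at distance $s\epsilon>E_{N'}$ from $A$, and it lies in $A_0$ for large $N$. It therefore violates a cut with some index $i<N'$, which gives $D(b_i,b')<s\epsilon$. By Step~1 and compactness, $b_i\to b$. Since $Q_b\succ0$, \eqref{eq:expand} then gives $|b_i-b|=O(\sqrt\epsilon)$. In the limit, $W$ has a point within $\sqrt s$ of $(Q_b/2)^{1/2}\xi$.

Letting $s\to t^2$ shows that $(Z,W)\in\mathcal Z$. Lemma~\ref{lem:kepler} now gives \eqref{eq:local} with $\Delta'$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The constant in the rate theorem of \cite{Als} can be reduced by a factor of at least eight in every dimension, through analysis alone. For $q=2,3,9,25$, the resulting Euclidean constant is the smallest multiple of $\Omega^{2/d}$ that any $(\kappa,a)$-admissible rule with $a<1$ can guarantee on all instances. In these dimensions, neither tuning the regularization nor redesigning the metric update within this class improves the worst case. This leaves room for gains on particular problems.

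\subsection{Open Questions}

The hard instances start from finitely many prescribed weights. We have not proved that the same constants arise when the run starts from the coordinate weights alone. We also have not determined the optimal constant for $q=4$, or for $q\ge5$ other than $9$ and $25$.

The lower bound needs $a<1$. At condition numbers of order $1/E_k$, a metric can move a cut by a fixed fraction of the lattice spacing, and our forcing argument fails. It would be interesting to know whether such ill-conditioned metrics can beat the packing constant on every instance.

\end{document}
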